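# On the Placebo Effect of Compressing Representations with Multiple Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aligning the latent distributions of several source domains has been reported to improve accuracy on the sources themselves, provided the alignment is neither too weak nor too strong. The benefit is attributed to removing differences between the sources. We ask what happens when there are no differences to remove, and prove that for finite-valued feature maps both the benefit and its sweet spot survive. Suppose there are $K$ sources, $C$ classes, and at most $B^m$ candidate maps with $m$ values. We find the exact critical strength of the adversarial penalty. Above it, the learner satisfies an oracle inequality for all sources. Below it, the learner can be inconsistent. For $B=1$ we compute the worst-case performance at every strength, and the unique optimum is $2(C-1)/(K-1)$. For $B>1$ we determine it up to a factor that depends only on the bound on the loss. As a consequence, order $\log B$ identical sources are necessary and sufficient for optimal performance. Genuine differences between sources add a separate benefit: only the nearly invariant maps count towards $B$.

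## 1 Introduction

A common way to learn from several source domains is to train a feature map against a discriminator that tries to tell the sources apart [3, 4]. Phung et al. [1] distinguish two outcomes. A *general* domain-invariant (DI) representation only minimizes the pooled source loss, while a *compressed* DI representation also gives all sources the same latent distribution. They argue that compression narrows the generalization gap on the source mixture, and support this with a bound for a fixed hypothesis that contains the source–source discrepancies. In their experiments, source validation accuracy first rises and then falls as the compression strength $\lambda$ grows.

This account suggests a control experiment: split one domain at random into $K$ "sources". Every feature map is then exactly invariant, the two kinds of DI representation coincide, and the discrepancies vanish. Any remaining effect of compression is a placebo effect. We answer two questions: (1) does compression still help, and at which strengths, and (2) what do genuine sources add? Our contributions are as follows.

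- In Section 2.2 we find the exact strength $\lambda_c$ at which the *empirical* divergence between sources starts to control overfitting, uniformly over feature maps and sources. Identical sources are the extremal case. The proofs are in Appendices A and C.
- In Section 2.3 we determine the worst-case performance as a function of $\lambda$. It is infinite up to $\lambda_c$, has a simple pole there, and grows linearly for large $\lambda$. The proofs are in Appendices B and C.
- In Section 2.4 we find how many identical sources are needed, and we isolate a benefit that only genuine sources provide. The proofs are in Appendix D.

It is a classical idea that the ability to fit random labels measures complexity [11–13]. The difficulty here is that the feature map is optimized against a single draw of these labels. In a rich class it can overfit the penalty together with the data, and our threshold measures this effect exactly.

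## 2 Main Theory

### 2.1 Notations

There are $K\ge2$ sources $(\mathbb P^{S,i},f^{S,i})$ on a data space $\mathcal X$, with mixing weights $\pi_i>0$, and $C\ge2$ classes. We write
$$a=C-1,\qquad b=K-1 .$$
The sample $S$ consists of $N$ independent triples $(I_k,X_k,Y_k)$, where $I\sim\pi$, $X\sim\mathbb P^{S,I}$ and $Y\sim f^{S,I}(X)$. Let $\mathbb P^\pi$ be the law of $X$, and let $f(x,y)=\Pr(Y=y\mid X=x)$ be the Bayes predictor of the mixture.

Fix $0<\tau\le1/(4C)$ and put $L=\log(1/\tau)>2$. We assume $f^{S,i}(x,y)\ge2\tau$, as is the case after label smoothing. Classifiers take values in the set $\Delta_\tau$ of probability vectors with entries at least $\tau$, so their cross-entropy loss is at most $L$. The empirical loss and the excess loss of a predictor $\hat f$ are
$$\mathcal L(\hat f,S)=-\frac1N\sum_k\log\hat f(X_k,Y_k),\qquad \mathcal E(\hat f)=\mathbb E_{X\sim\mathbb P^\pi}\,\mathrm{KL}\big(f(X)\,\|\,\hat f(X)\big).$$

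A feature map is a measurable $g:\mathcal X\to[m(g)]$, and its level sets are its *cells*. As in [1], the heads on the latent space have unrestricted capacity. Thus $\hat f_g=\hat h\circ g$, where $\hat h:[m(g)]\to\Delta_\tau$ minimizes the empirical loss and is uniform on empty cells.

For a cross-entropy discriminator, the hypothesis-aware divergence of [1] between the latent source distributions is the mutual information $D(g)$ of $I$ and $g(X)$. Its empirical version $\hat D(g)$ is the mutual information under the empirical law of $(I_k,g(X_k))$. Up to a term that does not depend on $g$, adversarial training with strength $\lambda\ge0$ solves
$$\hat g\in\arg\min_{g\in\mathcal G}\Big\{\mathcal L(\hat f_g,S)+\lambda\hat D(g)\Big\},\qquad \hat f_\lambda:=\hat f_{\hat g}.\tag{1}$$
The choice $\lambda=0$ learns a general DI representation.

**Definition 1.** Let $B\ge1$. A nonempty set $\mathcal G$ of feature maps is a *$(B,n_0)$-class* if it contains at most $B^m$ maps with $m$ cells for each $m$, and every cell has $\mathbb P^\pi$-mass at least $n_0/N$.

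A sequence of increasingly fine partitions has $B=1$, and dyadic decision trees in dimension $d$ have $B=4d$. Unless it is called absolute, a *constant* may depend on $K,C,\pi,\tau,B,\lambda$. It never depends on $N$, the sources or the class.

### 2.2 The Critical Compression Strength

Suppose the sources are identical and the labels are pure noise. By Wilks' theorem, a fixed map with $m$ cells lowers the total training loss by about $am/2$. It also shows a spurious divergence $N\hat D(g)$ of about $bm/2$. So the penalty in (1) grows with $m$, as Akaike's does. Among $B^m$ maps, however, some fit the labels unusually well and the domain indices unusually badly. The outcome of this competition is governed by
$$\lambda_c=\lambda_c(B):=\inf_{0<\theta<1}\frac{B^{2/b}(1-\theta)^{-a/b}-1}{\theta}.\tag{2}$$

**Theorem 2.** *Let $\lambda>\lambda_c$. There are constants $n_0,A_0$ such that the following holds for all $N$, all sources, all $(B,n_0)$-classes and all $\delta\in(0,1)$. With probability at least $1-\delta$, every $g\in\mathcal G$ satisfies*

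1. $\displaystyle \mathcal L(f,S)-\mathcal L(\hat f_g,S)\le\lambda\hat D(g)+\frac{A_0\log(2/\delta)}N,$
2. $\displaystyle \mathcal E(\hat f_g)\le4\big[\mathcal L(\hat f_g,S)-\mathcal L(f,S)\big]+320L\lambda\,\hat D(g)+\frac{A_0\log(2/\delta)}N.$

The first inequality says that no representation beats the Bayes predictor on the training set by more than $\lambda$ times its empirical divergence, apart from a remainder of order $1/N$. The number of cells appears in neither inequality, since $\hat D(g)$ acts as the complexity term. Both inequalities apply to the learned map, and neither requires the sources to differ. The value $\lambda_c$ cannot be lowered.

**Theorem 3.** *Let $0\le\lambda<\lambda_c$ and $n_0\ge1$. There is $c>0$ with the following property. For all large $N$ there are identical sources with uniformly random labels, and a $(B,n_0)$-class containing the constant map, such that with probability tending to one*
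$$\mathcal E(\hat f_\lambda)\ge c\qquad\text{and}\qquad\mathcal L(f,S)-\mathcal L(\hat f_\lambda,S)\ge\lambda\hat D(\hat g)+c .$$

In this example the constant map has expected excess loss $O(1/N)$.

### 2.3 Trade-off of the Compression Strength

To compare different strengths, we measure the learner against the best map in its class. Let $\beta(g)=\min_h\mathcal E(h\circ g)$ be the approximation error, and define the benchmark
$$\mathcal O(g)=\beta(g)+\frac{a\,m(g)}{2N}+\lambda D(g).$$
The first two terms are the bias and the asymptotic variance of $\hat f_g$. The third vanishes for compressed DI maps, and hence for every map when the sources are identical.

**Definition 4.** The *inflation* $R(\lambda)$ is the infimum of the numbers $A$ for which there are constants $n_0,A_0$, allowed to depend on $A$, such that
$$\mathbb E\,\mathcal E(\hat f_\lambda)\le A\min_{g\in\mathcal G}\mathcal O(g)+\frac{A_0}N$$
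for all $N$, all sources and all $(B,n_0)$-classes. We set $R(\lambda)=\infty$ if there is no such $A$.

**Theorem 5.** *Put $\kappa=\lambda b/a$.*

1. *If $\lambda\le\lambda_c$, then $R(\lambda)=\infty$.*
2. *If $\lambda>\lambda_c$, then*
$$\tfrac13\Psi(\lambda)\le R(\lambda)\le320L\,\Psi(\lambda),\qquad\text{where }\ \Psi(\lambda)=\frac{\lambda}{\lambda-\lambda_c}\max\{1,\kappa-1\}.$$
3. *If $B=1$, then $\lambda_c=a/b$, and for $\lambda>\lambda_c$,*
$$R(\lambda)=\max\Big\{\kappa-1,\ \frac1{\kappa-1}\Big\}.$$

*All the lower bounds hold already for identical sources.*

The three regimes that [1] calls general, just-right and overly compressed therefore all occur without any domain shift. When $B=1$, the unique best strength is
$$\lambda^*=\frac{2(C-1)}{K-1},\qquad R(\lambda^*)=1 .$$
At this strength, training against meaningless domain indices performs to first order as well as knowing the best map in advance.

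### 2.4 Identical Sources and Genuine Sources

For rich classes the number of sources matters, even when they are identical and the total sample size is fixed.

**Corollary 6.** *Let $Q=B^{2/b}+\frac ba\,(B^{2/b}-1)$. For an absolute constant $c_0$,*
$$Q/6\le\inf_\lambda R(\lambda)\le R(2\lambda_c)\le c_0LQ .$$

Fix $C$ and $\tau$, and let $B\to\infty$. For fixed $K$ the best inflation is of order $B^{2/(K-1)}$, which is $B^2$ for two sources. It is $O(\log B)$ if and only if $K=\Omega(\log B)$. The next result shows that no method improves on $\log B$ for identical sources. We call $g$ *$\Gamma$-invariant* if $D(g)\le\Gamma m(g)/N$, and we apply Definition 4 to other learners by substituting their output for $\hat f_\lambda$.

**Proposition 7.** *Let $B>1$.*

1. *Every learner has inflation at least $(\log B)/(12a)$ on identical sources.*
2. *Fix $\Gamma\ge0$. A learner that ignores the domain indices obeys the same lower bound on instances in which exactly one map of the class is $\Gamma$-invariant.*

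Compression of genuine sources escapes this bound.

**Theorem 8.** *Let $B_1\ge B\ge1$. Theorem 2 and the upper bounds of Theorem 5, with $\lambda_c=\lambda_c(B)$, remain true for $(B_1,n_0)$-classes that contain at most $B^m$ $\Gamma$-invariant maps with $m$ cells, for each $m$. Here $\Gamma$ is a further constant, chosen together with $n_0$ and $A_0$, and all three may depend on $B_1$.*

For instance, suppose that only one map of each size is $\Gamma$-invariant. Then (1) with $\lambda=\lambda^*$ has inflation $1$ however large $B_1$ is, while every learner that discards the domain indices pays at least $(\log B_1)/(12a)$. Compression thus has two effects. Sampling noise in the domain indices penalizes the size of the latent space, and genuine differences between sources shorten the list of competing maps.

## 3 Examples

**Binary labels.** For $C=K=2$, formula (2) gives $\lambda_c=(B+\sqrt{B^2-1})^2$. For $C=2$ and $K=7$, the numbers used in [1], a class with $B=1$ has $\lambda_c=1/6$ and $\lambda^*=1/3$. For $C=2$ and $B=8$, the rounded values are:

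| $K$ | 2 | 3 | 7 |
|---|---|---|---|
| $\lambda_c$ | 254 | 19.3 | 2.02 |
| $\lambda_c\,b/a$ | 254 | 38.5 | 12.1 |

**Adaptation from random domain indices.** Take one domain on $[0,1]^d$ with density at least $p_0>0$, and attach independent random indices to the sample. Let $\mathcal G$ consist of the dyadic trees whose leaves have volume at least $n_0/(p_0N)$. This is a $(4d,n_0)$-class. If $f$ is $\alpha$-Hölder with $\alpha\in(0,1]$, the regular grid with $m$ cells has $\beta=O(m^{-2\alpha/d})$. For any fixed $\lambda>\lambda_c(4d)$, Theorem 5 gives
$$\mathbb E\,\mathcal E(\hat f_\lambda)=O\big(N^{-2\alpha/(2\alpha+d)}\big).$$
So adversarial training attains the usual nonparametric rate without knowing $\alpha$.

## 4 Related Works

*Domain alignment.* The bounds in [2–4] use the empirical divergence as an estimate of a population discrepancy and add a separate complexity term. The trade-offs in [1, 5] come from differences between label marginals, and [6] studies regularization paths through local expansions of invariance objectives. Our question comes from Theorem 7 and Section 3.1 of [1], which concern performance on the sources. We use none of the theorems of that paper.

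*Penalties from random labels.* Maximal discrepancy [11] and Rademacher penalties [12] measure complexity by fitting an arbitrary split or random signs. The closest results are the oracle inequalities for resampling penalties [13] and $V$-fold penalties [14], which have leading constant near one. They are designed for collections of polynomial size, in which the penalty concentrates for all large models at once. That concentration fails when $B>1$. To our knowledge, no exact threshold was known for a random penalty in this regime. Unlearning random labels has also been tried as a regularizer for neural networks [15], where it reduced memorization without improving generalization.

*Minimal penalties.* Birgé and Massart [8] established minimal penalties for Gaussian model selection, including rich collections with deterministic penalties. They also found the factor two between the minimal penalty and the optimal, Akaike-type one [7]. See [10] for regressograms and [9] for a survey. Part 3 of Theorem 5 is the adversarial counterpart of their slope heuristics. Ratios of chi-square variables also govern selection with unknown variance [16]. Our union bound follows the exponential-moment method of [17], Definition 4 is modelled on risk inflation [18], and Lemma 14 is a random energy model computation [19].

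## 5 Conclusion

Adversarial compression regularizes even when the sources are identical, with an explicit critical strength and a sweet spot above it. A rise and fall of source validation performance is therefore not, by itself, evidence that domain differences have been removed. Repeating the experiment with randomized domain indices is a natural control.

Our results concern worst-case performance on the source mixture, for exact minimizers over finite-valued maps. The minimal cell size $n_0$ comes from a compactness argument and is not explicit. The exact value of $R(\lambda)$ for $B>1$ and the extension to neural heads remain open.

---

The appendices are organized as follows.

- Appendix A proves the main exponential inequality and Theorem 2.
- Appendix B proves the upper bounds of Theorem 5.
- Appendix C proves its lower bounds and Theorem 3.
- Appendix D proves the results of Section 2.4.

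## Appendix A: Empirical Divergence Controls Overfitting

We use two known facts. First, if $\hat p$ is the empirical law of $n$ independent draws from a law $p$ on $k$ points, then [20, Theorem I.3]
$$\mathbb E\,e^{xn\mathrm{KL}(\hat p\|p)}\le(1-x)^{-(k-1)}\qquad(0\le x<1).\tag{3}$$
Second, with $H^2(p,q)=\sum_y(\sqrt{p_y}-\sqrt{q_y})^2$, we have [21, Lemma 7.23]
$$H^2(p,q)\le\mathrm{KL}(p\|q)\le\big(2+\log\max_y(p_y/q_y)\big)H^2(p,q).\tag{4}$$

For a cell $z$ of $g$ we use the following notation.

- $n_z$ is its sample count, and $\mu_z=\mathbb En_z$.
- $\bar u_z$ and $w_z$ are the conditional laws of $Y$ and $I$, and $\hat p_z$ and $\hat w_z$ are their empirical versions.
- $\hat u_z$ is the fitted prediction, which minimizes $\mathrm{KL}(\hat p_z\|\cdot)$ over $\Delta_\tau$.

Put
$$G_g=N\big[\mathcal L(\hat f_g,S)-\mathcal L(f,S)\big],\qquad V_g=\sum_zn_z\mathrm{KL}(\hat w_z\|\pi),\qquad \mathcal E_g=\mathcal E(\hat f_g).$$
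If $\hat\pi$ is the empirical law of the domain indices, then
$$V_g=N\hat D(g)+N\,\mathrm{KL}(\hat\pi\|\pi).\tag{5}$$
Hence (1) minimizes the *score* $G_g+\lambda V_g$.

Call $(\theta,s,\varepsilon)$ *admissible* if $0<\varepsilon\le1/2$ and one of the following holds:

- (A) $0<\theta<1$ and $s=0$;
- (B) $0<\theta<\varepsilon/(40L)$ and $0\le s\le(1-\varepsilon)\theta$.

Fix an admissible triple and $t>0$, on which constants may now also depend, and set
$$\rho_0=(1-\theta-s)^{-a/2}(1+t)^{-b/2}.$$

We start with a single cell and drop the index $z$. Consider $n$ independent copies of any triple $(I,X,Y)$ with $f(x,y)=\Pr(Y=y\mid X=x)\ge2\tau$. Write
$$\beta=\mathbb E\,\mathrm{KL}(f(X)\|\bar u),\quad e=\beta+\mathrm{KL}(\bar u\|\hat u),\quad G=\sum_k\log\frac{f(X_k,Y_k)}{\hat u(Y_k)},\quad V=n\mathrm{KL}(\hat w\|\pi).$$
Here $e\in[0,L]$ is the excess loss of $\hat u$ in the cell.

**Lemma 9.** *Let $\Phi=sne-\theta G-tV$. There is a constant $A_1$ with $\mathbb E\exp\Phi\le A_1$ for all $n$ and all such laws. For every $\rho>\rho_0$ there is $n_1$ such that $\mathbb E\exp\Phi\le\rho$ for all $n\ge n_1$ and all such laws.*

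*Proof.* **Step 1: change of measure.** Let $r=\bar u(Y)/f(X,Y)$, so that $r\ge\tau$ and $\mathbb Er=1$. Put $\gamma=1-\mathbb Er^\theta$. Then
$$\gamma=\mathbb E[1-\theta+\theta r-r^\theta],\qquad\beta=\mathbb E[r-1-\log r].$$
Both integrands vanish, together with their derivatives, at $r=1$. Comparing their second derivatives on $[\tau,\infty)$ gives
$$\gamma\ge\theta(1-\theta)\tau^\theta\beta\ge\theta(1-2\theta L)\beta .$$

Let $\tilde{\mathbb E}$ refer to independent sampling from the law reweighted by $r^\theta/(1-\gamma)$, and put
$$T=\theta\sum_k\log\frac{\hat u(Y_k)}{\bar u(Y_k)}+sn\,\mathrm{KL}(\bar u\|\hat u).$$
Then
$$\mathbb E\exp\Phi=\exp(sn\beta)\,(1-\gamma)^n\,\tilde{\mathbb E}\exp(T-tV).\tag{6}$$
By Jensen's inequality, the reweighted label law $\tilde u$ satisfies
$$(1-\gamma)\tilde u(y)=\bar u(y)^\theta\,\mathbb Ef(X,y)^{1-\theta}\le\bar u(y).\tag{7}$$

**Step 2: a uniform bound.** Since $\bar u\in\Delta_\tau$, we have $\mathrm{KL}(\hat p\|\hat u)\le\mathrm{KL}(\hat p\|\bar u)$. The triangle inequality for $H$ and (4) then give
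$$\mathrm{KL}(\bar u\|\hat u)\le4(2+L)\mathrm{KL}(\hat p\|\bar u)\le8L\,\mathrm{KL}(\hat p\|\bar u).$$
Therefore $T\le(\theta+8Ls)\,n\mathrm{KL}(\hat p\|\bar u)$.

In case (A), take $p\in(1,1/\theta)$ and $\eta=1-1/p$. In case (B), take $p=4/\varepsilon$ and $\eta=1/p$, and note that $s\beta\le(1-\varepsilon/2)^2\theta\beta\le(1-\varepsilon/2)\gamma$. In both cases,
$$p(\theta+8Ls)<1,\qquad s\beta\le(1-1/p-\eta)\gamma .$$
The variable $T$ depends only on the labels. So (7) and (3) give
$$(1-\gamma)^n\,\tilde{\mathbb E}\exp(pT)\le\mathbb E\exp(pT)\le A_1\tag{8}$$
for a constant $A_1\ge1$. Using $V\ge0$ and Jensen's inequality in (6), we obtain
$$\mathbb E\exp\Phi\le A_1\exp(sn\beta)(1-\gamma)^{n(1-1/p)}\le A_1\exp(-\eta n\gamma).\tag{9}$$
This proves the first claim.

**Step 3: the limit.** It suffices to show that every sequence of laws with $n\to\infty$ has a subsequence along which $\limsup\mathbb E\exp\Phi\le\rho_0$. By (9) we may assume that $n\gamma$ is bounded. Then $\exp(T-tV)$ is uniformly integrable under the reweighted laws by (8), and $\tilde u=\bar u+O(1/n)$ by (7). The prefactor in (6) is at most one.

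Let $\tilde w$ be the reweighted law of $I$. If $\sqrt n|\tilde w-\pi|\to\infty$ along a subsequence, then $V\to\infty$ in probability by Pinsker's inequality, and the limit is zero.

Otherwise, pass to a subsequence along which $\sqrt n(\tilde w-\pi)$ and the reweighted law of $(Y,I)$ converge. With probability tending to one, $\hat u=\hat p$. The central limit theorem and a second-order expansion of $\mathrm{KL}$ show that $T-tV$ converges in law to
$$\tfrac12(\theta+s)|\xi|^2-\tfrac12t|\zeta+\zeta_0|^2 .$$
Here $\zeta_0$ is deterministic, $(\xi,\zeta)$ is jointly Gaussian, and $\xi\in\mathbb R^a$ and $\zeta\in\mathbb R^b$ are each standard normal.

The weight $\exp((\theta+s)|\xi|^2/2)$ has mean $(1-\theta-s)^{-a/2}$. Reweighting by it enlarges the covariance of $\xi$ and preserves the conditional law of $\zeta$ given $\xi$. After this reweighting, $\zeta$ is Gaussian with covariance at least the identity. So $\zeta+\zeta_0$ is distributed as a standard normal vector $\zeta'$ plus an independent shift. For every fixed shift $v$,
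$$\mathbb E\exp\big(-\tfrac t2|\zeta'+v|^2\big)=(1+t)^{-b/2}\exp\Big(-\frac{t|v|^2}{2(1+t)}\Big)\le(1+t)^{-b/2}.$$
The limit is therefore at most $\rho_0$. ∎

We now pass to a whole map. Put $\Phi_g=(1-\varepsilon)sN\mathcal E_g-\theta G_g-tV_g$.

**Lemma 10.** *For every $\rho>\rho_0$ there is $n_0$ such that $\mathbb E\exp\Phi_g\le\rho^{m(g)}$ whenever all $\mu_z\ge n_0$.*

*Proof.* Choose $\rho_1\in(\rho_0,\rho)$, take the corresponding $n_1$ from Lemma 9, and let $n_0\ge2n_1$. We have $N\mathcal E_g=\sum_z\mu_ze_z$ and
$$(1-\varepsilon)\mu_ze_z\le n_ze_z+L\big((1-\varepsilon)\mu_z-n_z\big)_+ .$$
Given all the values $g(X_k)$, the cells are independent and Lemma 9 applies to each. If $n_z\ge(1-\varepsilon)\mu_z$, then $n_z\ge n_1$. Since $sL\le\varepsilon$, it follows that
$$\mathbb E\exp\Phi_g\le\mathbb E\prod_z\Big[\rho_1+A_1\exp\big(\varepsilon((1-\varepsilon)\mu_z-n_z)\big)\Big].$$

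Expand the product. The total count $n$ of any set of cells is binomial. If its mean is $\mu$, then
$$\mathbb E\exp\big(\varepsilon((1-\varepsilon)\mu-n)\big)\le\exp\big(\mu(\varepsilon-\varepsilon^2-1+\exp(-\varepsilon))\big)\le\exp(-\varepsilon^2\mu/2).$$
Hence $\mathbb E\exp\Phi_g\le\big(\rho_1+A_1\exp(-\varepsilon^2n_0/2)\big)^{m(g)}$, which is at most $\rho^{m(g)}$ for large $n_0$. ∎

**Corollary 11.** *If $B\rho_0<1$, there are constants $n_0,A_2$ such that $\sum_{g\in\mathcal G}\mathbb E\exp\Phi_g\le A_2$ for every $(B,n_0)$-class. Consequently,*
$$\mathbb E\max_g\Phi_g\le\log A_2,\qquad\Pr\big(\max_g\Phi_g>\log(A_2/\delta)\big)\le\delta .$$

*Proof.* Apply Lemma 10 with $\rho\in(\rho_0,1/B)$ and sum $(B\rho)^m$ over $m$. The consequences follow from the inequalities of Jensen and Markov. ∎

**Proof of Theorem 2.** By (2), there is $\theta_1\in(0,1)$ with
$$B(1-\theta_1)^{-a/2}(1+\theta_1\lambda)^{-b/2}<1 .$$
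Apply Corollary 11 twice, with $t=\theta_1\lambda$ and $\varepsilon=1/2$. First take $(\theta,s)=(\theta_1,0)$. Then take $\theta=\theta_1/(80L)$ and $s=\theta/2$, for which $\theta+s\le\theta_1$. Dividing $\Phi_g$ by $\theta$ in each case, we find that the variables
$$\Lambda_1(\lambda)=\max_g\{-G_g-\lambda V_g\},\qquad\Lambda_2(\lambda)=\max_g\big\{\tfrac14N\mathcal E_g-G_g-80L\lambda V_g\big\}\tag{10}$$
have expectations bounded above by a constant. Moreover, each is at most a constant times $\log(2/\delta)$ with probability at least $1-\delta/3$. By (3), the same tail bound holds for $N\,\mathrm{KL}(\hat\pi\|\pi)$. Substituting (5) gives both claims. ∎

## Appendix B: Upper Bounds on the Inflation

**Lemma 12.** *For every $\eta>0$ there is $n_0$ such that, whenever all $\mu_z\ge n_0$,*
$$\mathbb E[G_g+\lambda V_g]\le(1+\eta)\max\{1,\kappa-1\}\,N\mathcal O(g).$$

*Proof.* Fix $\epsilon>0$. We have
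$$\mathbb EG_g=N\beta(g)-\sum_z\mathbb E\sum_{k:\,g(X_k)=z}\log\frac{\hat u_z(Y_k)}{\bar u_z(Y_k)} .$$
Each inner sum is nonnegative. It converges in law to $\chi^2_a/2$ along any sequence of cells with $\mu_z\to\infty$, because $\bar u_z\ge2\tau$. By Fatou's lemma, $\mathbb EG_g\le N\beta(g)-(a-\epsilon)m(g)/2$ for large $n_0$.

Next,
$$\mathbb EV_g=ND(g)+\sum_z\mathbb E\,n_z\mathrm{KL}(\hat w_z\|w_z),\qquad ND(g)=\sum_z\mu_z\mathrm{KL}(w_z\|\pi).$$
Consider first the cells with $w_z\ge\pi/2$ coordinatewise. For these, $\mathbb E\,n_z\mathrm{KL}(\hat w_z\|w_z)\to b/2$ uniformly as $\mu_z\to\infty$, by the central limit theorem and the uniform integrability given by (3).

For any other cell, Pinsker's inequality gives $\mathrm{KL}(w_z\|\pi)\ge\pi_{\min}^2/2$. Bounding $\mathrm{KL}$ by the chi-square divergence, we get $\mathbb E\,n_z\mathrm{KL}(\hat w_z\|w_z)\le b\le\epsilon\mu_z\mathrm{KL}(w_z\|\pi)$ for large $n_0$.

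Thus $\mathbb EV_g\le(1+\epsilon)ND(g)+(b+\epsilon)m(g)/2$. Since $\lambda b-a=a(\kappa-1)$, the claim follows for small $\epsilon$. ∎

**Proof of the upper bounds in Theorem 5.** For part 2, take $\lambda'\in(\lambda_c,\lambda)$ and $\omega=(\lambda-\lambda')/(80L\lambda)$. Then $(1-\omega)\lambda'+80L\omega\lambda'\le\lambda$. Since $V_g\ge0$, (10) gives, for every $g$,
$$\tfrac\omega4N\mathcal E_g\le G_g+\lambda V_g+(1-\omega)\Lambda_1(\lambda')+\omega\Lambda_2(\lambda').$$
Apply this to $\hat g$, whose score is at most that of a minimizer of $\mathcal O$. Taking expectations and using Lemma 12, we get $R(\lambda)\le(4/\omega)\max\{1,\kappa-1\}$. Now let $\lambda'\downarrow\lambda_c$.

For part 3, the inequality $(1-\theta)^{-a/b}\ge1+\theta a/b$ and the limit $\theta\to0$ give $\lambda_c(1)=a/b$. Let $0<\omega<\min\{1,\kappa-1\}$ and $0<\varepsilon\le\min\{1/2,1-\omega\}$, and take $s=\omega\theta$ and $t=\theta\lambda$. For small $\theta$ the triple is admissible, and $\rho_0<1$ because $a(1+\omega)<b\lambda$. Corollary 11 gives
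$$(1-\varepsilon)\omega N\,\mathbb E\mathcal E_{\hat g}\le\mathbb E[G_{\hat g}+\lambda V_{\hat g}]+\theta^{-1}\log A_2 .$$
Use Lemma 12 as before, and let $\varepsilon\downarrow0$ and $\omega\uparrow\min\{1,\kappa-1\}$. This yields
$$R(\lambda)\le\frac{\max\{1,\kappa-1\}}{\min\{1,\kappa-1\}}=\max\Big\{\kappa-1,\frac1{\kappa-1}\Big\}.\qquad∎$$

## Appendix C: Lower Bounds for Identical Sources

Let $J(u)=u-1-\log u$, and define
$$\mathcal K=\{(u,v)\in(0,\infty)^2:\ aJ(u)+bJ(v)\le2\log B\},\qquad F(\lambda)=\min_{\mathcal K}\,(\lambda bv-au).$$
The set $\mathcal K$ is compact.

**Lemma 13.** *The minimizer $(u_\lambda,v_\lambda)$ is unique, and $F(\lambda)$ has the sign of $\lambda-\lambda_c$. For $\lambda>\lambda_c$,*
$$\frac{au_\lambda}{F(\lambda)}\ge\frac{\lambda_c}{\lambda-\lambda_c}-1 .$$
*If $B=1$, the left side equals $1/(\kappa-1)$.*

*Proof.* If $B=1$, then $\mathcal K=\{(1,1)\}$ and all claims are immediate. Let $B>1$. For $\theta\in(0,1)$,
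$$aJ(u)+bJ(v)+\theta(\lambda bv-au)\ge a\log(1-\theta)+b\log(1+\theta\lambda),$$
with equality only at $(u,v)=\big(\frac1{1-\theta},\frac1{1+\theta\lambda}\big)$. The value of $aJ(u)+bJ(v)$ at this point increases continuously from $0$ to $\infty$ with $\theta$, and is nondecreasing in $\lambda$. So it equals $2\log B$ at a unique $\theta_\lambda$, and $\theta_\lambda$ is nonincreasing in $\lambda$. The corresponding point is the unique minimizer. Moreover,
$$\theta F(\lambda)\ge a\log(1-\theta)+b\log(1+\theta\lambda)-2\log B$$
for all $\theta$, with equality at $\theta_\lambda$. By (2), $F(\lambda)>0$ exactly when $\lambda>\lambda_c$. Since $F$ is continuous and strictly increasing, the sign claim follows.

Now let $\lambda>\lambda_c$. Evaluating at the minimizer for $\lambda_c$ gives $F(\lambda)\le(\lambda-\lambda_c)bv_{\lambda_c}$. Also
$$\lambda v_\lambda\ge\frac{\lambda}{1+\theta_{\lambda_c}\lambda}\ge\lambda_cv_{\lambda_c}.$$
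Insert both bounds into the identity $au_\lambda/F(\lambda)=\lambda bv_\lambda/F(\lambda)-1$. ∎

**Lemma 14.** *Let $M=\lfloor B^m\rfloor$. For $j\le M$, let $U_j\sim\chi^2_{a(m-2)}$ and $W_j\sim\chi^2_{b(m-2)}$, all independent. If $j^*$ minimizes $\lambda W_j-U_j$, then $\big(\frac{U_{j^*}}{am},\frac{W_{j^*}}{bm}\big)\to(u_\lambda,v_\lambda)$ in probability as $m\to\infty$.*

*Proof.* For $B=1$ this is the law of large numbers. Let $B>1$. By Cramér's theorem, each normalized pair satisfies a large deviation principle with speed $m$ and good rate function $(aJ(u)+bJ(v))/2$.

Outside any open neighbourhood of $\mathcal K$, the infimum of the rate exceeds $\log B$. By a union bound, no pair lies there, with probability tending to one. On the other hand, every neighbourhood of $(u_\lambda,v_\lambda)$ contains a point of rate below $\log B$. By independence, it contains a pair with probability tending to one. Uniqueness of the minimizer completes the proof. ∎

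**The construction.** Let $m$ be even, $m'$ odd and $M=\lfloor B^m\rfloor$. In every source, let $X=(\sigma,x_0,x_1,\dots,x_M)$ be uniform on $\{\pm1\}\times[m']\times[m/2]^M$, and let
$$f(X,y)=\frac1C+\frac{\sigma h_y}{\sqrt N},\qquad\sum_yh_y=0,\qquad\beta_0:=\frac C2|h|^2 .$$
We use three kinds of maps:

- the constant map;
- the maps $g_j=(\sigma,x_j)$ for $1\le j\le M$, each with $m$ cells;
- the map $g_0=x_0$ with $m'$ cells, used only when $h=0$.

For large $N$ we have $f\ge2\tau$, and any nonempty set of these maps is a $(B,n_0)$-class.

Let $N\to\infty$ with everything else fixed. The triple $(I,X,Y)$ takes finitely many values, and its law tends to a product law $P_0$. Its empirical process therefore tends to Gaussian white noise on the mean-zero functions in $L^2(P_0)$. Since $f$ is constant on the cells of $g_j$, a second-order expansion gives, jointly in $j$,
$$\big(-2G_{g_j},\ 2N\mathcal E_{g_j},\ 2V_{g_j}\big)\Rightarrow(\bar U_j,\bar U_j,\bar W_j).$$
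Here $\bar U_j$ is the squared norm of the noise projected onto the functions of $(g_j(X),Y)$ with zero mean given $g_j(X)$. The variable $\bar W_j$ is defined in the same way, with $I$ in place of $Y$.

For $j\ge1$, split off from these subspaces the functions of $(\sigma,Y)$ and of $(\sigma,I)$. The remaining subspaces are mutually orthogonal, because all coordinates are independent under $P_0$. Thus
$$\bar U_j=U+U_j,\qquad\bar W_j=W+W_j,$$
where $U\sim\chi^2_{2a}$ and $W\sim\chi^2_{2b}$ are shared by all $j\ge1$, and the $U_j,W_j$ are as in Lemma 14.

For the constant map, $N\beta\to\beta_0$, and $\sum_k\log(Cf(X_k,Y_k))$ has limiting mean $\beta_0$ and limiting variance $2\beta_0$. The other terms in its score and in $N\mathcal E$ are bounded in probability, uniformly in $m$.

Now let $m\to\infty$, with $\beta_0$ and $m'$ asymptotically proportional to $m$. Up to errors that are $o(m)$ in probability, we obtain the following values.

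| Map | Score | $N\mathcal E$ | $N\mathcal O$ |
|---|---|---|---|
| best of $g_1,\dots,g_M$ | $mF(\lambda)/2$ | $amu_\lambda/2$ | $am/2$ |
| one fixed $g_j$, with $k$ cells | $a(\kappa-1)k/2$ | $ak/2$ | $ak/2$ |
| constant map | $\beta_0$ | $\beta_0$ | $\beta_0$ |

**Proof of the lower bounds in Theorem 5.** Excess losses are nonnegative, and the constant $A_0$ in Definition 4 is negligible as $m\to\infty$. So for any class formed from the table, $R(\lambda)$ is at least the excess loss of the map with the lowest score, divided by the benchmark of any member. Write $F=F(\lambda)$, and let $\eta>0$ be small.

1. The class $\{g_1\}$ gives $R\ge1$.
2. Let $\kappa>1$. Take the constant map and $g_1$, with $\beta_0=(1-\eta)a(\kappa-1)m/2$. The constant map wins, so $R\ge(1-\eta)(\kappa-1)$.
3. Take the constant map and $g_1,\dots,g_M$, with $\beta_0=(F_++\eta)m/2$. Some $g_j$ wins, so $R\ge au_\lambda/(F_++\eta)$.
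4. Let $\lambda>\lambda_c$, so that $F>0$ and $\kappa>1$. Take $h=0$ and $g_0,g_1,\dots,g_M$, with $a(\kappa-1)m'/m\to F+\eta$. Some $g_j$ with $j\ge1$ wins. Comparing with the benchmark of $g_0$ gives $R\ge(\kappa-1)au_\lambda/(F+\eta)$.

Let $\eta\downarrow0$. If $\lambda\le\lambda_c$, the third class gives $R=\infty$. Otherwise the four bounds combine to
$$R(\lambda)\ge\max\{1,\kappa-1\}\,\max\{1,au_\lambda/F\}.$$
For $B=1$, this is the value claimed in part 3. In general, Lemma 13 and the inequality $\max\{1,y-1\}\ge(y+1)/3$, with $y=\lambda_c/(\lambda-\lambda_c)$, give $R\ge\Psi/3$. ∎

**Proof of Theorem 3.** Use the construction with $h=0$. For a sample of size $n$, let $Z_n$ be the lowest score among $g_1,\dots,g_M$, and let $E_n$ be the smallest excess loss among the maps attaining it. For fixed $m$, (3) gives $\sup_n\mathbb EZ_n^2<\infty$. Hence
$$\mathbb EZ_n\to\tfrac12\,\mathbb E\min_j(\lambda\bar W_j-\bar U_j)\qquad(n\to\infty).$$
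The minimum on the right, divided by $m$, tends in probability to $F(\lambda)<0$ as $m\to\infty$. It is bounded above by the uniformly integrable variables $\lambda\bar W_1/m$. By Fatou's lemma, we can fix $m$ so that the displayed limit is negative.

Next fix an integer $n_*\ge mn_0$ so large that $\mathbb EZ_\nu<0$ for $\nu\sim\mathrm{Poisson}(n_*)$. We also have $\mathbb EE_\nu>0$, since $E_1>0$.

Take $k=\lfloor N/n_*\rfloor$ disjoint, equally likely copies of the data space. The class consists of the constant map and all maps that record the copy and then apply one of $g_1,\dots,g_M$, chosen separately in each copy. There are $M^k\le B^{mk}$ maps of the second kind. Each has $mk$ cells, of mass at least $n_0/N$.

Scores add over the copies. The empirical distribution of the sample counts of the copies tends in probability to $\mathrm{Poisson}(n_*)$, and the copies are independent given their counts. By Chebyshev's inequality, the lowest score among the nonconstant maps, divided by $k$, tends in probability to $\mathbb EZ_\nu<0$. Likewise, any map attaining it has excess loss at least $\mathbb EE_\nu-o_P(1)$.

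The constant map has score $O_P(1)$, so with probability tending to one it is not selected. Both claims follow, using $N\hat D(\hat g)\le V_{\hat g}$ for the second. ∎

## Appendix D: The Role of the Sources

**Proof of Corollary 6.** Put $x=B^{2/b}$ and $\kappa_c=\lambda_cb/a$. The inequality $(1-\theta)^{-a/b}\ge1+\theta a/b$ gives $\lambda_c\ge x-1+xa/b$, that is, $\kappa_c\ge Q$.

For $\theta=b/(2(a+b))$ we have $(1-\theta)^{-a/b}\le\exp(2\theta a/b)\le1+4\theta a/b$. Hence
$$\kappa_c\le2(x-1)(1+b/a)+4x\le6Q .$$
Finally, $\Psi(\lambda)\ge\kappa_c/2$ for all $\lambda>\lambda_c$, and $\Psi(2\lambda_c)\le4\kappa_c$. Theorem 5 completes the proof. ∎

**Proof of Proposition 7.** Let $m$ be even and $M=\lfloor B^m\rfloor$. In every source let $X$ be uniform on $[m]^M$, and let the class consist of the $M$ coordinate maps. Consider the labeling functions
$$f_j(x,y)=\frac1C+\frac{(-1)^{x_j}h_y}{\sqrt N},\qquad\sum_yh_y=0,\qquad\beta_0:=\frac C2|h|^2=\frac12\log M .$$
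Under $f_j$, the $j$-th coordinate map has benchmark $am/(2N)$.

As $N\to\infty$, the relative entropy of the sample law under $f_j$, with respect to the sample law with uniform labels, tends to $\beta_0$. By Fano's inequality, any guess of a uniformly chosen $j$ is wrong with probability at least $1/3$, once $m$ and then $N$ are large.

For $j\ne j'$ we have $N\,\mathbb EH^2(f_j(X),f_{j'}(X))\to\beta_0$. Guess the $f_j$ nearest to the learner's output in this Hellinger metric. By the triangle inequality and (4), a wrong guess implies an excess loss of at least $(1-o(1))\beta_0/(4N)$. So for some $j$ the expected excess loss is at least $(1-o(1))(\log M)/(24N)$. Dividing by the benchmark and letting $m\to\infty$ proves part 1.

For part 2, modify the instance $f_j$ as follows. Put $\phi(x)=M^{-1}\sum_{l\ne j}(-1)^{x_l}$, and give sources 1 and 2 the densities $1+\pi_2\phi$ and $1-\pi_1\phi$ relative to the uniform law. The law of $(X,Y)$ is unchanged, so a learner that ignores the indices has the same risk as before. The $j$-th coordinate map still has $D=0$. Every other map has a positive divergence that does not depend on $N$, so it is not $\Gamma$-invariant for large $N$. ∎

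**Proof of Theorem 8.** The upper bounds use the size of the class only through Corollary 11, whose proof still covers the $\Gamma$-invariant maps. So it suffices to show that $\mathbb E\exp\Phi_g\le(2B_1)^{-m}$ whenever $m=m(g)$ and $ND(g)>\Gamma m$.

Choose $p>1$ such that $(p\theta,ps,\varepsilon)$ is admissible, and let $q$ be the conjugate exponent. Apply Hölder's inequality, and then Lemma 10 with this triple and with $pt/2$ in place of $t$. For a constant $A_3$ and large $n_0$,
$$\mathbb E\exp\Phi_g\le\big[\mathbb E\exp\big(p(\Phi_g+tV_g/2)\big)\big]^{1/p}\big[\mathbb E\exp(-qtV_g/2)\big]^{1/q}\le A_3^m\big[\mathbb E\exp(-t'V_g)\big]^{1/q},$$
where $t'=\min\{qt/2,1/2\}$.

Put $\ell=2+\log(1/\pi_{\min})$ and $d_z=\mathrm{KL}(w_z\|\pi)$, so that $d_z\le\ell$. By (4) and the triangle inequality for $H$,
$$d_z\le2\ell\big[\mathrm{KL}(\hat w_z\|w_z)+\mathrm{KL}(\hat w_z\|\pi)\big].$$
Condition on the values $g(X_k)$ and apply (3) in each cell. Then use $\exp(-y)\le1-y/2$ on $[0,1]$. This gives
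$$\mathbb E\exp(-t'V_g)\le2^{bm}\,\mathbb E\exp\Big(-\frac{t'}{2\ell}\sum_kd_{g(X_k)}\Big)\le2^{bm}\exp\Big(-\frac{t'ND(g)}{4\ell}\Big).$$
Since $ND(g)>\Gamma m$, a large enough constant $\Gamma$ gives the required bound. ∎
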